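# Secant Line Search Methods without Sufficient Decrease and Their Convergence on Convex Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Armijo, Goldstein and Wolfe rules all demand a sufficient decrease of the objective function. We show that, on convex problems, this demand can be dropped for the BFGS method and for methods whose initial step size is a scalar secant estimate.

For a convex function with locally Lipschitz gradient and bounded level set, the BFGS function values converge to the minimum when the unit step is accepted merely because it does not increase the function, and shorter steps satisfy only non-increase and the curvature condition. If the gradient is globally Lipschitz, one evaluation per iteration and no line search suffice, provided that the update is damped or the function is uniformly convex. For uniformly convex functions we obtain explicit linear rates, and BFGS converges superlinearly if the Hessian is Lipschitz near the solution.

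For steepest descent with backtracking from the Barzilai-Borwein step, the worst-case number of iterations needed to halve the error, in unrestricted dimension, has exact order $\kappa^{3/2}$, where $\kappa$ is the condition number. A second secant estimate needs only $O(\kappa\ln\kappa)$ iterations. The first method can cycle for every negative Armijo parameter.

**Keywords:** Unconstrained Minimization; Line Search Method; Simple Decrease; BFGS Method; Global Convergence; Convergence Rate

## 1. Introduction

We study the problem
$$\min f(x),\quad x\in R^n, \tag{1}$$
with $f$ continuously differentiable. We write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A minimizer is denoted by $x^*$, its value by $f^*$, and $\Delta_k=f_k-f^*$. A line search method chooses a descent direction $d_k$ and a step size $\alpha_k$, and sets
$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$
The direction is often required to have the angle property
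$$-g_k^Td_k\ge c\|g_k\|\,\|d_k\|,\qquad c\in(0,1]. \tag{3}$$

The rules of Armijo, Goldstein and Wolfe (see [1]) share the sufficient decrease condition
$$f_k-f(x_k+\alpha d_k)\ge-\sigma\alpha g_k^Td_k,\qquad \sigma\in(0,1/2). \tag{4}$$
The Wolfe rule adds the curvature condition
$$g(x_k+\alpha d_k)^Td_k\ge\gamma g_k^Td_k,\qquad \gamma\in(0,1). \tag{5}$$
The limiting case $\sigma=0$ of (4) is *simple decrease*,
$$f(x_k+\alpha d_k)\le f_k. \tag{6}$$
It is well known that (6) does not ensure convergence. For $f(x)=x^2$ and $d_k=-g_k$, it accepts $x_{k+1}=-x_k$ forever. A strict inequality does not repair this, even for convex functions [2, Section 1.2].

Shi, Kendricks, Xu and Tang [3] posed three problems: how to choose the initial step size, how to correct a rejected one, and how far the set of acceptable step sizes can be enlarged. They lowered the right side of (4) to $\sigma\min\{\frac12\alpha^2\|d_k\|^2,-\alpha g_k^Td_k\}$. They started the search at $-g_k^Td_k/(L_k\|d_k\|^2)$, and compared numerically the estimates
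$$\text{(a)}\ \ L_{k+1}=\frac{|y_k^Ts_k|}{\|s_k\|^2},\qquad \text{(b)}\ \ L_{k+1}=\frac{\|y_k\|}{\|s_k\|}. \tag{7}$$
Here $s_k$ is the step and $y_k$ is the change of the gradient. Estimate (a) is due to Barzilai and Borwein [4], and (b) was studied in [5].

The theory in [3] uses only bounds on $L_k$. We show that the secant origin of $L_k$ can replace sufficient decrease altogether. On a convex function, a step that gains nothing has passed the minimizer along the line. The measured curvature then exceeds the assumed one, so the update increases $L_k$, or the determinant of the BFGS matrix. This cannot happen too often. The consequences are as follows.

- **Scalar estimates.** Backtracking to (6) converges for all directions satisfying (3), on pseudoconvex functions with bounded level set (Theorem 3.1).
- **BFGS on convex functions.** With a locally Lipschitz gradient and a bounded level set, (4) is unnecessary for all $\alpha\le1$, and (5) is also unnecessary for $\alpha=1$ (Theorem 3.2).
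- **No line search.** With a globally Lipschitz gradient, a rejected BFGS step need not be shortened. It suffices to update the matrix and stay in place. This holds for the damped update on convex functions with bounded level set, and for the ordinary update on uniformly convex functions (Theorems 3.3, 4.2 and 4.3).
- **The cost of $\sigma=0$.** On uniformly convex functions with Lipschitz gradient, steepest descent with backtracking has worst-case order exactly $\kappa^{3/2}$ for (7a), and at most $\kappa\ln\kappa$ for (7b) (Theorems 4.1 and 5.1). With (7a), no $\sigma<0$ is admissible for all such functions (Theorem 5.2).

The closest earlier result is Powell's theorem [6] that BFGS with (4) and (5) minimizes a twice continuously differentiable convex function with bounded level set. Theorem 3.2 contains it. Byrd and Nocedal [7] treated Armijo backtracking on uniformly convex functions. We use their trace-determinant function and adapt their superlinear analysis. Explicit global rates for BFGS were obtained in [8,9], under rules that contain (4). Those rates are better than ours for fixed $\sigma>0$, but give nothing at $\sigma=0$. Guo and Lewis [10] explored BFGS without a line search through special cases and experiments, and our one-trial rule is taken from them.

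Condition (4) has also been avoided by other devices, such as lattices of trial points [11], several comparisons per search [12], and limits on the growth of the step [13]. Here the first trial point is acceptable as soon as (6) holds.

Section 2 describes the rules. Sections 3 and 4 treat global convergence and convergence rates. Section 5 gives worst-case examples.

## 2. Line Search Rules without Sufficient Decrease

Each theorem will name the assumptions that it uses.

**(H1).** The level set $\Omega=\{x: f(x)\le f_0\}$ is bounded. Its diameter is $D$.

**(H2).** $f$ is convex, and there is $L>0$ such that, for all $x,z\in\Omega$,
$$f(x)\ge f(z)+g(z)^T(x-z)+\frac{1}{2L}\|g(x)-g(z)\|^2. \tag{8}$$

**(H3).** $f$ is convex and $g$ is $L$-Lipschitz on $R^n$.

**(H4).** (H3) holds and $f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. We put $\kappa=L/\mu$.

Under (H3), inequality (8) holds on all of $R^n$. To see this, compare the tangent plane at $z$ with the quadratic upper bound at $x$, evaluating both at $x-(g(x)-g(z))/L$. The same argument gives (H2) for every convex function with locally Lipschitz gradient that satisfies (H1). One takes for $L$ a Lipschitz constant on the unit neighborhood of $\Omega$, with $L\ge2\max_\Omega\|g\|$.

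Directions are scaled so that the first trial is $\alpha=1$. Each rule selects $\alpha_k\in(0,1]$. We then set
$$s_k=\alpha_kd_k,\qquad z_k=x_k+s_k,\qquad y_k=g(z_k)-g_k,$$
and take $x_{k+1}=z_k$ if $f(z_k)\le f_k$, and $x_{k+1}=x_k$ otherwise. Fix $\beta,\gamma\in(0,1)$.

**Simple Armijo Rule (SA).** $\alpha_k$ is the largest number in $\{1,\beta,\beta^2,\dots\}$ that satisfies (6).

**Simple Wolfe Rule (SW).** $\alpha_k\in(0,1]$ satisfies (6). If $\alpha_k<1$, it also satisfies (5).

**One-Trial Rule (OT).** $\alpha_k=1$.

Rule (SW) is feasible: if the unit step violates (6), a minimizer of $f(x_k+\alpha d_k)$ over $[0,1]$ is interior, and all nearby step sizes qualify. Only under (OT) can the iterate stay in place. The pair $(s_k,y_k)$ is used for the update in that case too.

**Algorithms (S1) and (S2).** Take any $L_0>0$. At each iteration choose a unit vector $u_k$ with $\lambda_k:=-g_k^Tu_k\ge c\|g_k\|$, and set
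$$d_k=(\lambda_k/L_k)\,u_k. \tag{9}$$
Algorithm (S1) updates $L_k$ by (7a), and (S2) by (7b). If the formula gives zero, then $L_{k+1}=L_k$. Steepest descent is the case $u_k=-g_k/\|g_k\|$.

**Algorithm (BFGS).** Take any symmetric positive definite $B_0$. Set $d_k=-B_k^{-1}g_k$ and
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{10}$$
If $y_k^Ts_k=0$, then $B_{k+1}=B_k$.

We assume throughout that $g_k\ne0$ for all $k$, since otherwise the method stops.

**Remark.** In Sections 3 and 4, the only facts used about a step shortened by (SA) are (6) and
$$f(x_k+s_k/\beta)>f_k+g_k^Ts_k/(2\beta). \tag{11}$$
Hence Theorems 3.1, 4.1 and 4.2 also cover backtracking with strict decrease, with (4), or with the test of [3]. Their constants do not depend on $\sigma$.

The analysis uses the quantities
$$p_k=-g_k^Ts_k>0,\qquad \rho_k=\frac{y_k^Ts_k}{p_k},\qquad \delta_k=\frac{f_k-f(z_k)}{p_k}. \tag{12}$$
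Conditions (4) and (5) read $\delta_k\ge\sigma$ and $\rho_k\ge1-\gamma$.

**Lemma 2.1** Assume (H3), or assume (H2) and $z_k\in\Omega$. Then $\delta_k\le1$, $\|y_k\|^2\le Ly_k^Ts_k$, and
$$\delta_k\ge1-\rho_k+\frac{\|y_k\|^2}{2Lp_k}. \tag{13}$$
Under (H4) we also have
$$\delta_k\ge1-\rho_k+\frac{\mu\|s_k\|^2}{2p_k}, \tag{14}$$
and every step shortened by (SA) satisfies
$$L\|s_k\|^2\ge\beta p_k,\qquad \rho_k\ge\beta/\kappa. \tag{15}$$

**Proof.** Convexity gives $\delta_k\le1$. Adding (8) for the pairs $(x_k,z_k)$ and $(z_k,x_k)$ bounds $\|y_k\|^2$. Since $-g(z_k)^Ts_k=(1-\rho_k)p_k$, inequality (8) gives (13), and uniform convexity gives (14). For (15), combine (11) with $f(x_k+s_k/\beta)\le f_k-p_k/\beta+L\|s_k\|^2/(2\beta^2)$, and then use $y_k^Ts_k\ge\mu\|s_k\|^2$. ∎

## 3. Global Convergence

For (S1) and (S2) we have $p_k=(L_k/\alpha_k)\|s_k\|^2$. Therefore
$$L_{k+1}\ge\frac{y_k^Ts_k}{\|s_k\|^2}=\frac{\rho_kL_k}{\alpha_k}. \tag{16}$$
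Recall that $f$ is pseudoconvex if $f(z)<f(x)$ implies $g(x)^T(z-x)<0$. Every differentiable convex function is pseudoconvex.

**Theorem 3.1** Assume that $f$ is pseudoconvex and (H1) holds. For Algorithm (S1) or (S2), with rule (SA) or (SW), we have $f_k\to f^*$ and $g_k\to0$.

**Proof.** Suppose that $f_k\downarrow f_\infty>f^*$. The compact set $\{f_\infty\le f\le f_0\}$ contains no stationary point. So $\lambda_k\ge\eta$ for some $\eta>0$. Let $G=\max_\Omega\|g\|$. Choose $a>0$ such that
$$\|g(x')-g(x)\|<\min\{\tfrac12,1-\gamma\}\,\eta\quad\text{for }x\in\Omega,\ \|x'-x\|\le a.$$
By (11) or (5), every shortened step has $\|s_k\|\ge\beta a$.

If $\|s_k\|<\beta a$, then $\alpha_k=1$ and $\|y_k\|<\lambda_k=L_k\|s_k\|$, so $L_{k+1}\le L_k$. Otherwise $L_{k+1}\le\max\{L_k,2G/(\beta a)\}$. Thus $\{L_k\}$ is bounded. It follows that $\|s_k\|$ and $p_k$ are bounded away from zero.

Let $(x,x')$ be any limit point of the pairs $(x_k,x_{k+1})$. Then $f(x)=f(x')$ and $g(x)^T(x'-x)<0$. Some point between $x$ and $x'$ therefore has a value below $f(x')$. Pseudoconvexity gives $g(x')^T(x'-x)>0$. By compactness, $\liminf g_{k+1}^Ts_k>0$.

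Since $p_k\le GD$, we obtain $\liminf\rho_k>1$. Then (16) gives $L_k\to\infty$, a contradiction. Hence $f_k\to f^*$. All limit points are minimizers, so $g_k\to0$. ∎

We turn to BFGS. Define
$$\psi(B)=\operatorname{tr}\frac{B}{4L}-\ln\det\frac{B}{4L}-n\ \ge0,\qquad \psi_k=\psi(B_k),$$
$$t_k=\frac{\|g_k\|^2}{Lp_k},\qquad r_k=\frac{L(f_k-f_{k+1})}{\|g_k\|^2}=\frac{\delta_k^+}{t_k},$$
where $\delta^+=\max\{\delta,0\}$. When $\rho_k>0$, define also
$$w_k=\frac{\|y_k\|^2}{Ly_k^Ts_k}\le1,\qquad \Gamma_k=\ln\Big(1+\frac{t_k}4\Big)+\ln\rho_k-\frac{w_k}4.$$
Since $B_ks_k=-\alpha_kg_k$, the update (10) changes the trace by $L(w_k-\alpha_kt_k)$. It multiplies the determinant by $y_k^Ts_k/s_k^TB_ks_k=\rho_k/\alpha_k$. Thus
$$\psi_k-\psi_{k+1}=\frac{\alpha_kt_k}{4}-\ln\alpha_k+\ln\rho_k-\frac{w_k}4. \tag{17}$$
For $\alpha_k\le1$ this is at least $\Gamma_k$, because
$$\frac{\alpha t}4-\ln\alpha\ge\ln\Big(\frac1\alpha+\frac t4\Big)\quad\text{for all }\alpha,t>0. \tag{18}$$

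The numbers $r_k$ measure progress. For convex $f$ satisfying (H1), we have $\Delta_k\le D\|g_k\|$. Under (H4), we have $2\mu\Delta_k\le\|g_k\|^2$. These give, respectively,
$$\sum_{k<N}r_k\le\frac{LD^2}{\Delta_N},\qquad \sum_{k<N}r_k\le\frac\kappa2\ln\frac{\Delta_0}{\Delta_N}. \tag{19}$$
The next lemma is used to show that a step which makes little progress lowers $\psi$.

**Lemma 3.1** Let the hypotheses of Lemma 2.1 hold. Put $b_k=1/(4\kappa t_k)$ under (H4), and $b_k=0$ otherwise.

(a) If $\rho_k>0$, then $\rho_ke^{-w_k/4}\ge1-\delta_k+b_k$.

(b) If $\delta_k\le\frac12$, then $\rho_k\ge\frac12$ and $\Gamma_k\ge\min\{1,\ln(1+t_k/4+b_k)\}-60r_k$.

(c) If $\delta_k>\frac12$ and $\rho_k\ge\rho_*$, where $0<\rho_*\le1$, then $\Gamma_k\ge1-28\rho_*^{-1}\ln(4/\rho_*)\,r_k$.

(d) If $\delta_k>\frac12$ and $\Lambda\ge0$, then $t_k/8-\Lambda\ge1-4(\Lambda+1)^2r_k$.

**Proof.** We omit the index.

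(a) Inequality (13) says that $\rho(1-w/2)\ge1-\delta$. Under (H4), average (13) and (14), and use $\|s\|^2/p\ge1/(Lt)$. In both cases $\rho(1-w/4)\ge1-\delta+b$, which implies the claim.

(b) The bound on $\rho$ follows from (13). Since $1-\delta+b\ge(1-\delta^+)(1+b)$, part (a) gives
$$\Gamma\ge\ln(1+t/4+b)-2\delta^+.$$
If $t\ge30$, the right side is at least 1. Otherwise $2\delta^+=2tr\le60r$.

(c) If $t\ge14/\rho_*$, then $\Gamma\ge\ln3.5-\frac14>1$. Otherwise $r>\rho_*/28$, and $\Gamma\ge\ln\rho_*-\frac14\ge1-\ln(4/\rho_*)$.

(d) We have $r>1/(2t)$ and $t/8+2(\Lambda+1)^2/t\ge\Lambda+1$. ∎

**Theorem 3.2** Assume (H1) and (H2), and apply Algorithm (BFGS) with rule (SW). Then $f_k\to f^*$. More precisely, for $0<\varepsilon\le1$,
$$\Delta_N\le\varepsilon LD^2\quad\text{whenever}\quad N\ge C\Big(\frac{\psi_0}{\varepsilon}+\frac{\ln^2(2/\varepsilon)}{\varepsilon^2}\Big),$$
where $C$ depends only on $\gamma$. The same holds, with $C$ depending also on $\sigma$, if step sizes $\alpha_k>1$ satisfying (4) and (5) are permitted as well.

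**Proof.** Suppose that $\Delta_N>\varepsilon LD^2$. By (19), $\sum_{k<N}r_k<1/\varepsilon$. For $k\le N$ we have
$$t_k\ge\frac{\|g_k\|}{L\|s_k\|}\ge\frac{\Delta_k}{LD^2}>\varepsilon.$$

A unit step may have $\rho_k$ arbitrarily small, and then $\psi$ increases by an uncontrolled amount. We therefore correct $\psi$. Put
$$q_k=\frac{\|g_k\|^2}{L\,g_k^TB_k^{-1}g_k}=\alpha_kt_k,\qquad \Psi_k=\psi_k-\ln^+\frac{\varepsilon}{2q_k}.$$
Consider $M=B_k+\frac{\varepsilon L}{2}g_kg_k^T/\|g_k\|^2$. Its determinant is $(1+\varepsilon/(2q_k))\det B_k$, so $\psi(M)\le\Psi_k+\frac18$. Its largest eigenvalue is at least $Lq_k$. Since $x-1-\ln x\ge\max\{0,x/2-1\}$, we obtain
$$\Psi_k\ge q_k/8-2. \tag{20}$$

We claim that every $k<N$ with $\rho_k>0$ satisfies
$$\Psi_k-\Psi_{k+1}\ge\varepsilon/5-Ar_k,\qquad A=C'\ln^2(2/\varepsilon), \tag{21}$$
where $C'$ depends on the same parameters as $C$. By (17),
$$\Psi_k-\Psi_{k+1}=G_k+\ln\rho_k-\frac{w_k}4+\ln^+\frac{\varepsilon}{2q_{k+1}},\qquad G_k=\frac{q_k}4-\ln\alpha_k-\ln^+\frac{\varepsilon}{2q_k}.$$

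*Case 1: $\alpha_k\ne1$ or $\rho_k\ge\frac12$.* Then $\rho_k\ge\min\{\frac12,1-\gamma\}$. We bound $G_k$ as follows.

- If $2q_k<\varepsilon$, then $G_k\ge\ln(2t_k/\varepsilon)\ge\ln(1+t_k)$.
- If $2q_k\ge\varepsilon$ and $\alpha_k\le1$, then (18) gives $G_k\ge\ln(1+t_k/4)$.
- If $2q_k\ge\varepsilon$ and $\alpha_k>1$, then $r_k\ge\sigma/t_k$, and (18) gives $G_k\ge\ln(t_k/4)\ge\ln(1+t_k/4)-4r_k/\sigma$.

Thus $\Psi_k-\Psi_{k+1}\ge\Gamma_k$, up to the term $4r_k/\sigma$ in the last situation. Now (21) follows from Lemma 3.1(b), (c) and $\ln(1+\varepsilon/4)\ge\varepsilon/5$.

*Case 2: $\alpha_k=1$ and $0<\rho_k<\frac12$.* Then $\delta_k>\frac12$ and $G_k=t_k/4$. By the Cauchy-Schwarz inequality and $B_{k+1}s_k=y_k$,
$$g_{k+1}^TB_{k+1}^{-1}g_{k+1}\ge\frac{(g_{k+1}^Ts_k)^2}{y_k^Ts_k}=\frac{(1-\rho_k)^2p_k}{\rho_k}\ge\frac{p_k}{4\rho_k}.$$
Also $\|g_{k+1}\|^2\le2\|g_k\|^2+2\|y_k\|^2\le2Lp_k(t_k+1)$. Hence $q_{k+1}\le8\rho_k(t_k+1)$. The term $\ln\rho_k$ now cancels:
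$$\Psi_k-\Psi_{k+1}\ge\frac{t_k}4-\frac14-\ln\frac{16(t_k+1)}{\varepsilon}\ge\frac{t_k}8-\frac14-\ln\frac{128}{\varepsilon}.$$
Here we used $\ln(1+t)\le t/8+\ln8$. Lemma 3.1(d) gives (21).

If $\rho_k=0$, then $\alpha_k=1$, $y_k=0$ and $\delta_k=1$. In this case $\Psi_{k+1}=\Psi_k$ and $r_k=1/q_k$.

Put $S=\psi_0+2+A/\varepsilon$. Summing (21) and using (20), we find that at most $5S/\varepsilon$ indices $k<N$ have $\rho_k>0$, and that $q_k\le8S$ for all $k\le N$. Each remaining index has $r_k\ge1/(8S)$, so there are at most $8S/\varepsilon$ of them. Therefore $N\le13S/\varepsilon$. ∎

**Remark.** For $\alpha_k>1$, conditions (5) and (6) alone are not enough. They allow $\alpha_k=2$ forever for $f(x)=x^2/2$ and $B_0=1$. Rule (SW) never needs such steps.

For rule (OT) on general convex functions we use Powell's damping [14]. If $\rho_k<\frac15$, including $\rho_k=0$, then (10) is applied with $y_k$ replaced by
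$$\bar y_k=\theta_ky_k-(1-\theta_k)g_k,\qquad \theta_k=\frac{4}{5(1-\rho_k)}.$$
Here $\bar y_k^Ts_k=p_k/5$ and $0<1-\theta_k\le\frac15$. The convexity of $(v,a)\mapsto\|v\|^2/a$, with $0/0=0$, gives
$$\frac{\|\bar y_k\|^2}{\bar y_k^Ts_k}\le\frac{\|y_k\|^2}{y_k^Ts_k}+\frac{\|g_k\|^2}{5p_k}. \tag{22}$$
A damped step has $\delta_k>\frac45$. By (22) and Lemma 3.1(d), it satisfies
$$\psi_k-\psi_{k+1}\ge\frac{t_k}5-\frac14-\ln5\ge\frac{t_k}8-2\ge1-36r_k. \tag{23}$$

**Theorem 3.3** Assume (H1) and (H3), and apply Algorithm (BFGS) with damping and rule (OT). There is an absolute constant $C$ such that, for $0<\varepsilon\le1$,
$$\Delta_N\le\varepsilon LD^2\quad\text{whenever}\quad N\ge C(\psi_0/\varepsilon+1/\varepsilon^2).$$

**Proof.** Suppose that $\Delta_N>\varepsilon LD^2$. By (19), it suffices to show for $k<N$ that
$$\psi_k-\psi_{k+1}\ge\varepsilon/13-C'r_k$$
with an absolute constant $C'$. For damped steps this follows from (23). For all other steps, $\rho_k\ge\frac15$ and $\psi_k-\psi_{k+1}\ge\Gamma_k$.

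If $\|s_k\|\le3D$, then $t_k>\varepsilon/3$, and Lemma 3.1(b), (c) give the claim.

If $\|s_k\|>3D$, consider the point of $[x^*,z_k]$ at distance $D$ from $x^*$. Its value is at least $f_0$. By convexity, $f(z_k)-f^*\ge(\|s_k\|/D-1)\Delta_k$. Since $\|g_k\|\le LD$, we obtain
$$-\delta_k\ge\frac{(\|s_k\|/D-2)\Delta_k}{\|g_k\|\,\|s_k\|}\ge\frac{\Delta_k}{3LD^2}>\frac\varepsilon3.$$
Lemma 3.1(a) then gives $\Gamma_k\ge\ln(1+\varepsilon/3)\ge\varepsilon/4$. ∎

## 4. Convergence Rate

In this section (H4) holds, so that $2\mu\Delta_k\le\|g_k\|^2\le2L\Delta_k$. Put $T=\max\{1/\beta,1/(1-\gamma)\}$.

**Theorem 4.1** Assume (H4). For Algorithm (S1) or (S2), with any of the three rules,
$$\Delta_{k+R}\le\Big(1-\frac{c^2}{4T\kappa}\Big)\Delta_k\quad\text{for all }k\ge1, \tag{24}$$
where $R=\lceil15\sqrt\kappa\,\rceil$. For (S2) with steepest descent and rule (SA) or (SW), inequality (24) also holds with $R=\lceil\log_4(2T^4\kappa^5)\rceil$.

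**Proof.** Let $\ell_k=L_k/(\alpha_kL)$. Then $\|s_k\|=\lambda_k/(L\ell_k)$ and $p_k=\lambda_k^2/(L\ell_k)$. By (16),
$$\rho_k\ell_k\le\min\{1,\ell_{k+1}\}.$$
For $k\ge1$ we have $\mu\le L_k\le L$. Using (15) or (5) for shortened steps, we get $1/\kappa\le\ell_k\le T$. Since $\|y_k\|\ge\rho_k\lambda_k$, inequalities (13) and (14) give
$$\rho_k-1\ge\frac{\rho_k^2\ell_k}2-\delta_k,\qquad \rho_k-1\ge\frac1{2\kappa\ell_k}-\delta_k. \tag{25}$$

Call step $k\ge1$ *idle* if $\delta_k\le\ell_k/(8T)$. A step that is not idle lowers $f$ by more than $\lambda_k^2/(8TL)\ge c^2\Delta_k/(4T\kappa)$.

An idle step has $\rho_k\ge\frac78$. The first inequality in (25) then gives $\rho_k>1$. Hence $\ell_k\le1$ and $\rho_k-1\ge3\ell_k/8$. Averaging this with the second inequality in (25), we obtain
$$\ell_{k+1}\ge\ell_k+\frac{\ell_k^2}8+\frac1{4\kappa}.$$
In a run of idle steps, at most $4\sqrt\kappa+1$ steps therefore have $\ell_k\le\kappa^{-1/2}$. Each later step lowers $1/\ell_k$ by at least $1/9$, so there are at most $9\sqrt\kappa$ of those. The run has at most $14\sqrt\kappa$ steps, and the first assertion follows.

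For the second assertion, it remains to consider $R$ consecutive idle steps. For steepest descent, $\rho_i>1$ means $g_{i+1}^Tg_i<0$. So $\|y_i\|^2\ge2\|g_i\|\,\|g_{i+1}\|$. By (7b), $\ell_{i+1}\ge\ell_i\|y_i\|/\|g_i\|$. Thus $\ell_i^2/\|g_i\|$ at least doubles at each idle step. Consequently,
$$\|g_{k+R}\|\le2^{-R}(T\kappa)^2\|g_k\|,\qquad \Delta_{k+R}\le4^{-R}T^4\kappa^5\Delta_k\le\Delta_k/2.\qquad∎$$

**Theorem 4.2** Assume (H4), and apply Algorithm (BFGS) with any of the three rules. Under (OT), damping is optional. Then
$$\Delta_N\le\Delta_0\exp\Big(-\frac{2}{A\kappa}\Big(\frac{N}{3\sqrt\kappa}-\psi_0\Big)\Big). \tag{26}$$
Here $A=C\ln^2(2\kappa)$ for (SW) and (OT), and $A=C\kappa\ln(2\kappa)$ for (SA). The constant $C$ depends only on $\gamma$ for (SW) and only on $\beta$ for (SA). It is absolute for (OT).

**Proof.** By (19) and $\psi_N\ge0$, it suffices to prove
$$\psi_k-\psi_{k+1}\ge\frac1{3\sqrt\kappa}-Ar_k.$$
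Damped steps are covered by (23). For the other steps there are three cases.

If $\delta_k\le\frac12$, use Lemma 3.1(b). We have $t_k/4+b_k\ge1/(2\sqrt\kappa)$ and $\ln(1+1/(2\sqrt\kappa))\ge1/(3\sqrt\kappa)$.

If $\delta_k>\frac12$ and $\alpha_k<1$, use Lemma 3.1(c), with $\rho_*=1-\gamma$ for (SW) and $\rho_*=\beta/\kappa$ for (SA).

If $\delta_k>\frac12$ and $\alpha_k=1$, then (17) and Lemma 3.1(a) give
$$\psi_k-\psi_{k+1}\ge t_k/4+\ln b_k\ge t_k/8-\ln(32\kappa).$$
Lemma 3.1(d) completes the proof. ∎

In particular, BFGS with rule (OT) reduces the error by a factor $\varepsilon$ within
$$O\big(\sqrt\kappa\,\psi_0+\kappa^{3/2}\ln^2(2\kappa)\ln(1/\varepsilon)\big)$$
evaluations. It uses no line search parameter and no knowledge of $L$ or $\mu$.

**Theorem 4.3** In the setting of Theorem 4.2, suppose that $\nabla^2f$ exists and is Lipschitz near $x^*$. Under (SW), suppose that the unit step is taken whenever it strictly decreases $f$. Then $x_{k+1}=x_k+d_k$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.

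**Proof.** The algorithm is invariant under linear changes of variables. We may thus assume $\nabla^2f(x^*)=I$, with other constants in (H4). By (26), $\sum\|x_k-x^*\|<\infty$.

Let $\tilde\psi_k=\operatorname{tr}B_k-\ln\det B_k\ge n$. Put $Q_k=\|g_k\|^2/(-g_k^Td_k)$, and let $c_k$ be the cosine of the angle between $d_k$ and $-g_k$. For an undamped step, $\tilde\psi_{k+1}-\tilde\psi_k=E_k-W_k$, where
$$E_k=\frac{\|y_k\|^2}{y_k^Ts_k}-1-\ln\frac{y_k^Ts_k}{\|s_k\|^2},$$
$$W_k=Q_k-1+\ln\frac{\|d_k\|^2}{-g_k^Td_k}=(Q_k-1-\ln Q_k)-\ln c_k^2\ge0.$$
By (H4), $E_k\le E$ for some constant $E>0$. Also $W_k\ge\ln(\|d_k\|/\|g_k\|)-1$.

A rejected trial point may be far from $x^*$, so we distinguish two cases. If $\|d_k\|>e^{2E+1}\|g_k\|$, then $E_k\le W_k/2$. Otherwise $\|s_k\|=O(\|x_k-x^*\|)$. For large $k$, the Lipschitz condition then gives $\|y_k-s_k\|=O(\|x_k-x^*\|)\|s_k\|$, and so $E_k=O(\|x_k-x^*\|)$. In both cases,
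$$\tilde\psi_{k+1}-\tilde\psi_k\le-W_k/2+O(\|x_k-x^*\|).$$

A damped step is accepted, so both of its endpoints are near $x^*$ for large $k$. Then $\|y_k\|^2/y_k^Ts_k=1+o(1)$ and $Q_k\ge p_k/\|s_k\|^2\ge5-o(1)$. By (22),
$$\tilde\psi_{k+1}-\tilde\psi_k\le1-4+\ln5+o(1)<-1.$$

Since $\tilde\psi_k$ is bounded below, only finitely many steps are damped, and $W_k\to0$. Hence $Q_k\to1$ and $c_k\to1$, which gives $d_k=-g_k+o(\|g_k\|)$. It follows that $\|x_k+d_k-x^*\|=o(\|x_k-x^*\|)$. By (H4), $f(x_k+d_k)<f_k$ for all large $k$, so the unit step is taken. ∎

## 5. Worst-Case Examples

We use the following interpolation theorem.

**Lemma 5.1** ([15]) Given finitely many points $x_i$, numbers $\phi_i$ and vectors $v_i$, there is a convex function $\phi$ with $\bar L$-Lipschitz gradient, $\phi(x_i)=\phi_i$ and $\nabla\phi(x_i)=v_i$, if and only if
$$\phi_i\ge\phi_j+v_j^T(x_i-x_j)+\frac{\|v_i-v_j\|^2}{2\bar L}\quad\text{for all }i,j. \tag{27}$$

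By Theorem 4.1, Algorithm (S1) halves the error in $O(\kappa^{3/2})$ iterations. This order is attained.

**Theorem 5.1** For every $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. For all large $\kappa$, there are a dimension $n$, a function satisfying (H4) with $L/\mu\le\kappa$, a point $x_0$ and a value $L_0\in[\mu,L]$, such that (S1) with steepest descent and rule (SA) has
$$\Delta_k>\Delta_0/2\quad\text{for all }k\le c_\beta\kappa^{3/2}.$$
All of these steps strictly decrease $f$.

**Proof.** Let $h=\beta^{-m}$ with $m$ a large integer. Put
$$\mu=h^{-2},\qquad J=\lfloor h/4\rfloor,\qquad W=\frac{72}{\beta(1-\beta)^2}.$$
Constants in $O(\cdot)$ depend only on $\beta$. We prescribe values and gradients of a function $\phi$, and set $f=\phi+\frac\mu2\|\cdot\|^2$. We say that the step $x\mapsto x-\tau g(x)$ has size $\tau$. Let $e_0,e_1,e_1',e_2,e_2',\dots$ be orthonormal vectors.

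*Stages.* The iterates are grouped into stages. Stage $j$ is a *reset* if $J+1$ divides $j$, and is *plain* otherwise. It begins at a point $P_j$, with first trial size $\tau_j$. We maintain the following conditions:

- $P_j$ involves only basis vectors of index less than $j$, and $\xi_j:=e_{j-1}^TP_j\ge2h$.
- $h\le\phi(P_j)\le3h$, with $\phi(P_j)=h$ after a plain stage.
- $h/4\le\tau_j\le h$.

We start at the positive multiple $P_1$ of $e_0$ with $\phi(P_1)=h$ and $f(P_1)=h^2/2$, and take $\tau_1=1/L_0=h$. We continue while $f(P_j)\ge h^2/3$. Note that $\|\mu P_j\|\le1$.

Let $v_j=b_je_{j-1}-a_je_j$, with coefficients chosen below. The data of a plain stage come from the function $v_j^Tx$. Those of a reset come from
$$v_j^Tx+\chi_j(e_j'^Tx),\qquad \chi_j(t)=\beta^{-1}(\beta/2-t)_+^2+W(t-\tau_j')_+^2,$$
where $\tau_j'$ is the member of $\{\tau_j\beta^i\}$ in $(\beta,1]$. We have $\chi_j(0)=\beta/4$ and $\chi_j'(0)=-1$.

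The coefficient $b_j$ is fixed by the known value $\phi(P_j)$, and $0<b_j\le\frac32$. The step that arrives at $P_j$ is orthogonal to $e_j$ and $e_j'$. So (7a) determines $\tau_j$ before $a_j$ and $\tau_j'$ are chosen.

Each stage ends with a long step $P_{j+1}=Z_j-\bar\tau_jg(Z_j)$ from its last iterate $Z_j$. At that iterate we will have $\phi(Z_j)=v_j^TZ_j$ and $\nabla\phi(Z_j)=v_j$. We prescribe $f(P_{j+1})=f(Z_j)-1/h$. With $p=\bar\tau_j\|g(Z_j)\|^2$, this means
$$\phi(P_{j+1})=\phi(Z_j)-\frac1h+\mu\bar\tau_j\Big(2f(Z_j)-\phi(Z_j)-\frac p2\Big). \tag{28}$$

*Plain stages.* Here $Z_j=P_j$ and $\bar\tau_j=\tau_j$. The value of $p$ that makes (28) equal to $h$ lies in $[h^2,18h^2]$. It corresponds to $\|g(P_j)\|^2\in[h,72h]$. We have
$$\|g(P_j)\|^2=\|\mu P_j+b_je_{j-1}\|^2+a_j^2,$$
and the first term is less than 7. So this value of $p$ is attained for some $a_j\in[8,\sqrt{72h}\,]$, which we choose.

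*Resets.* Take $a_j=8$ and put $u=\mu P_j+v_j$. Then $64\le\|u\|^2\le71$ and $g(P_j)=u-e_j'$. In the model of this stage, a step of size $\tau$ from $P_j$ changes $f$ by
$$-\tau\|u\|^2+\tfrac\mu2\tau^2(\|u\|^2+1)+\chi_j(\tau)-\beta/4.$$
This is negative at $\tau=\tau_j'$. At $\tau=\tau_j'/\beta$ it is at least $-71/\beta+W(1-\beta)^2-\beta/4>0$. We record both trial points as data. The first is the next iterate.

For this step $y=\mu s+e_j'$. Hence (7a) gives a next trial size $\tau''\le72$. The step of that size leads to a point $Z_j$ whose $e_j'$-coordinate is $(1-\mu\tau'')\tau_j'\in[\beta/2,\tau_j']$. So $\chi_j$ and its derivative vanish along the step. The step strictly decreases $f$ and has $y=\mu s$.

The next trial size is therefore $h^2$, and its backtracking grid contains $\bar\tau_j:=h$. The two short steps change $x$, $\phi$ and $f$ by $O(1)$, and $63\le\|g(Z_j)\|^2\le72$. By (28),
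$$\phi(P_{j+1})=h+2f(Z_j)/h+O(1)\in[h,3h].$$

*The maintained conditions.* In both kinds of stage, $\xi_{j+1}\ge\bar\tau_ja_j\ge2h$. For the long step $s=P_{j+1}-Z_j$ we have
$$\mu P_{j+1}^Ts=\phi(Z_j)-\phi(P_{j+1})-\frac1h+\frac{\mu\bar\tau_jp}2,\qquad v_{j+1}^Ts=\phi(P_{j+1})+O(1).$$
Thus $\tau_{j+1}=\bar\tau_j/\rho$, where
$$\rho=1+\frac{g(P_{j+1})^Ts}{p}=1+\frac{\mu\bar\tau_j}2+\frac{\phi(Z_j)+O(1)}{p}.$$
For a plain stage, $1<\rho\le1+4/h$. For a reset, $1<\rho\le1.1$. Since $1.1(1+4/h)^J<4$, the bounds on $\tau_j$ persist.

*Interpolation.* Add the origin to the data, with value $h/2$ and gradient 0. We verify (27) with $\bar L=2W\ge972$. Within one stage it holds because the data come from a convex function with $2W$-Lipschitz gradient.

We claim that $v_j^Tx\le O(1)$ at every data point $x$ outside stage $j$. At the origin and in earlier stages, the $e_j$-coordinate is zero and the $e_{j-1}$-coordinate is $O(1)$, so the claim holds there. Next,
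$$v_j^TP_{j+1}=(1-\mu\bar\tau_j)\phi(Z_j)-\bar\tau_j\|v_j\|^2\le3h-16h=-13h.$$
A step of size $\tau$ in stage $i>j$ turns $v_j^Tx$ into $(1-\mu\tau)v_j^Tx-\tau v_j^Tv_i$. We have
$$-v_j^Tv_{j+1}=a_jb_{j+1}\le3h/\bar\tau_j\le12,$$
and the step sizes in stage $j+1$ add up to at most $h+O(1)$. So $v_j^Tx\le-h+O(1)<0$ throughout that stage and at $P_{j+2}$. It remains negative afterwards, because $v_j^Tv_i=0$ for $i\ge j+2$. This proves the claim.

Outside stage $j$, the $e_j'$-coordinate lies in $[0,1]$. Hence each tangent plane from stage $j$ is at most $O(1)$ at all data points outside the stage. The values at all stage points are at least $h-O(1)$, and the tangent plane at the origin is the constant $h/2$. So, for two data points not in the same stage, the value at one exceeds the tangent plane from the other by at least $h/4$. All prescribed gradients of $\phi$ have squared norm at most $73h$. The last term of (27) is therefore at most $146h/\bar L<h/4$, and Lemma 5.1 supplies $\phi$.

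*Conclusion.* The function $f$ has minimizer 0, minimum $h/2$ and condition number at most $1+2Wh^2$. All constructed steps strictly decrease $f$. It remains to check that the larger trial sizes in a reset are rejected.

At $P_j$, the size $\tau_j'/\beta$ increases $f$, and by convexity so does every larger size. For the long step $s$ from $Z_j$, we have $\mu\|s\|^2\ge63$. Uniform convexity gives
$$\beta\big(f(Z_j+s/\beta)-f(Z_j)\big)\ge-\frac1h+\frac{1-\beta}{2\beta}\mu\|s\|^2>0.$$
So the size $h/\beta$ and all larger sizes are rejected. The algorithm therefore generates the constructed iterates.

Each group of $J+1$ stages lowers $f$ by $O(1)$. Thus at least a constant multiple of $h^3$ iterations pass before $f$ falls from $h^2/2$ below $h^2/3$. During these iterations $\Delta_k>\Delta_0/2$. Finally, take the largest $m$ with $1+2Wh^2\le\kappa$. ∎

The experiments in [3] favored (7a) over (7b). Theorems 4.1 and 5.1 show that, for steepest descent at $\sigma=0$, the worst-case ranking is the opposite.

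**Theorem 5.2** For every $\sigma<0$ there is a function on $R^2$ satisfying (H4) on which (S1) with steepest descent, suitably started, cycles through four nonstationary points, while every unit step satisfies the inequality in (4).

**Proof.** Let $t=\min\{-\sigma,\frac12\}$ and $F=t+t^2/2$. Define
$$g_0=\big(\sqrt{1+t-t^2},\,t\big),\quad g_1=(0,1),\quad s_0=-g_0,\quad s_1=-(1+t)g_1.$$
Put $x_0=-(s_0+s_1)/2$, $x_1=x_0+s_0$, $f_0=F$ and $f_1=0$. Extend the data by $x_{k+2}=-x_k$, $g_{k+2}=-g_k$ and $f_{k+2}=f_k$.

Starting with $L_0=1$, formula (7a) gives $L_1=1/(1+t)$ and $L_2=1$. So the unit steps follow this cycle. The steps that increase $f$ have $\delta_k=-F/(1+t)>-t\ge\sigma$.

The tangent plane at $x_0$ takes the values
$$F-(1+t),\qquad F-(1+t)^2,\qquad F-t(1+t)$$
at $x_1,x_2,x_3$. The tangent plane at $x_1$ takes the values $t$, $-(1+t)$, $-1$ at $x_0,x_2,x_3$. Each is strictly below the prescribed value, and the other pairs follow by symmetry. These inequalities remain strict after subtracting $\frac\mu2\|x\|^2$ from the data, if $\mu>0$ is small. Lemma 5.1 then applies with a large $\bar L$. ∎

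**Remark.** Pseudoconvexity cannot simply be omitted from Theorem 3.1. Let unit gradients rotate by $90^\circ$ per step for (S1), or by $60^\circ$ for (S2), and take $s_k=-g_k$. Then $L_k=1$ for all $k$. The iterates circle a square or a hexagon on any smooth coercive function that has these gradients and equal values at the vertices.

The comparison (6) cannot be omitted either. In one variable, all three undamped algorithms with unit steps reduce to the secant method, which can cycle on a uniformly convex function [16].

## 6. Conclusions

Under the convexity assumptions stated above, the sufficient decrease condition is not needed for the convergence of BFGS or of the two scalar secant methods. The secant update corrects the steps that this condition was designed to exclude. For steepest descent with backtracking from the Barzilai-Borwein step, $\sigma=0$ is the smallest Armijo parameter that works on all uniformly convex functions with Lipschitz gradient, and the worst-case order there is exactly $\kappa^{3/2}$.

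Several questions remain. We have not shown that the BFGS bounds are sharp. For BFGS with plain backtracking, and for the undamped one-trial rule, our proofs need uniform convexity. Limited-memory updates are not covered, and no numerical performance is claimed.
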